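\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\title{Besicovitch Sets Govern the Cost of\\ Zero-Filling a Planar Near Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Masked low-rank approximation} asks for a rank-$k$ matrix that fits $A\in\R^{n\times n}$ on the ones of a binary mask $W$. The \emph{zero-filling heuristic} replaces the other entries by zeros and truncates the SVD at some rank $k'\ge k$. Musco, Musco and Woodruff proved that it has small additive error once $k'/k$ is exponential in the randomized communication complexity of $W$. One of their applications is the near-field mask of a planar kernel matrix, which hides the pairs of points that are close in $\ell_1$ distance.

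We ask what rank the heuristic needs when the distance is Euclidean. The communication complexity is then $\Theta(\log n)$, so protocols give only $k'=k\cdot n^{\Omega(1)}$. We show that the true answer is independent of $n$ but is \emph{not linear in $k$}. For small constant error, rank
$$O\big(k\log k\,(\log\log k)^2\big)$$
suffices for every planar point set and every norm, and rank $\Omega(k\log k)$ is necessary for the Euclidean norm on a grid. For the $\ell_1$ norm, rank $O(k)$ suffices.

The hard instance is built from a Besicovitch set. The upper bound follows from a nearly sharp Schatten-$4$ inequality for Hadamard products with binary matrices in which the difference of any two rows changes sign at most once. A simpler inequality gives rank $O(k\log^2k)$ for planar nearest-neighbor and anisotropic masks.
\end{abstract}

\section{Introduction}

A kernel matrix on points in the plane is often far from low-rank only because of the interactions between nearby points. Fast multipole methods exploit this by storing the \emph{near field} explicitly and compressing the remaining \emph{far field}. Finding the best low-rank model of the far field is an instance of the following problem, in which $\circ$ is the entrywise product.

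\begin{problem}[Masked Low-Rank Approximation]\label{prob:main}
The input is a matrix $A\in\R^{n\times n}$, a mask $W\in\{0,1\}^{n\times n}$ and an integer $k\ge1$. Minimize $\cost(L)=\norm{W\circ(A-L)}_F^2$ over matrices $L$ of rank at most $k$.
\end{problem}

We write $OPT$ for the optimal value and $L_{opt}$ for any minimizer.\footnote{A minimizer need not exist. Our upper bounds are proved against an arbitrary rank-$k$ matrix (Lemma~\ref{lem:clip}), so they also cover this case.} Given points $x_1,\dots,x_n,y_1,\dots,y_n\in\R^2$, a norm $|\cdot|$ on $\R^2$ and a radius $p>0$, the \emph{near-field mask} has $W_{ij}=0$ exactly when $|x_i-y_j|<p$. When the norm is Euclidean and both point sets are the $\sqrt n\times\sqrt n$ integer grid, we call it a \emph{Euclidean grid mask}.

\subsection{Existing Work}

The zero-filling heuristic returns a best rank-$k'$ approximation $L$ of $A\circ W$. Musco, Musco and Woodruff \cite{MMW} proved that
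\begin{equation}\label{eq:main}
\norm{W\circ(A-L)}_F^2\le OPT+2\epsilon\norm{A\circ W}_F^2+\epsilon\norm{L_{opt}\circ(1-W)}_F^2
\end{equation}
whenever $k'\ge k\cdot 2^{R_\epsilon(W)}$, where $R_\epsilon$ is public coin communication complexity with error $\epsilon$. They also observed that $2^{R_\epsilon(W)}$ can be replaced by the public coin partition number. For the $\ell_1$ near field on a grid, three Greater-Than tests give $k'=k\cdot\poly(\log n/\epsilon)$. They suggested that sketching might extend this to other distances.

Later work changes the algorithm or the form of the output. Bhaskara, Ruwanpathirana and Wijewardena \cite{BRW} analyze a greedy method that masks the residual again after every rank-one update. For any mask, it reaches additive error $\epsilon\norm{A}_F^2$ at rank $O(k/\epsilon^2)$ if $\norm{L_{opt}}_F=O(\norm A_F)$. Woodruff and Yasuda \cite{WY} obtain relative error from an SVD of rank $k\cdot\rank(W)$ followed by reweighting, but a near-field mask can have full rank. Neither result determines what a single SVD achieves on such a mask.

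The closest analytic work concerns the disc multiplier. Fefferman \cite{Fef} used Besicovitch sets to prove that it is unbounded on $L^p$ for $p\ne2$. Parcet, de la Salle and Tablate \cite{PST} extended this to Hadamard products with curved masks on Schatten classes. Logarithmic bounds for discretized scalar versions go back to C\'ordoba \cite{Cor} and were improved in \cite{ADHPR,CS}. Lai \cite{Lai} proved the operator-valued Bochner--Riesz theorem in the plane. We need a matrix inequality that has the right power of the logarithm and holds for arbitrary point sets.

\subsection{Our Contributions}

A protocol cuts the mask into rectangles and spends rank $k$ on each. The resulting bound is $k$ times a quantity that depends only on the mask and $\epsilon$, and for geometric masks this quantity grows with $n$. We ask:
\begin{center}
{\it How much rank does zero-filling need on a Euclidean near field?\\ Must it grow with $n$, and if not, is it proportional to $k$?}
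\end{center}

\paragraph{Main Results:} The answer to both parts of the second question is no. We begin with the upper bound.

\begin{theorem}\label{thm:near}
There is an absolute constant $C$ such that the following holds. Let $W$ be a near-field mask for any planar points, any norm and any radius. Let $0<\epsilon\le1$ and $\ell=\log(4k/\epsilon)$. For every $A$, zero-filling satisfies \eqref{eq:main} at every rank
$$k'\ge C\,k\,\ell\,(\log \ell)^2/\epsilon^3.$$
\end{theorem}

The proof uses one combinatorial feature of the plane. Call a binary matrix \emph{$s$-alternating} if its columns can be ordered so that the difference of any two rows, with zeros deleted, changes sign at most $s$ times. A near-field mask is a signed sum of four $1$-alternating matrices. For general $s$ we lose about one more logarithm.

\begin{theorem}\label{thm:alt}
Let $W=\pm W^{(1)}\pm\dots\pm W^{(d)}$ be a mask, where each $W^{(l)}$ is $s$-alternating and $s\ge1$. Let $0<\epsilon\le1$. For every $A$, zero-filling satisfies \eqref{eq:main} at every rank
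$$k'\ge C_d\,ks\log^2(4ks/\epsilon)/\epsilon^3,$$
where $C_d$ depends only on $d$.
\end{theorem}

Both theorems in fact bound the larger quantity $\norm{A\circ W-L}_F^2$, which also charges $L$ for its mass on the hidden entries. At the price of a further $\epsilon\norm{A\circ W}_F^2$, the SVD can be replaced by a randomized approximation running in $O(\nnz(A))+n\cdot\poly(k'/\epsilon)$ time \cite{CW}.

\subsubsection{Applications}

Theorem~\ref{thm:alt} lets each row hide its own ellipse. This covers anisotropic and locally adaptive bandwidths, as well as masks that hide the nearest neighbors of each point. For polygonal norms our reduction gives a bound with no logarithm. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline\hline
Hidden region & Sufficient $k'$ & Necessary $k'$ & Ref.\\
\hline
$\ell_1$ or $\ell_\infty$ ball & $O(k)$ & $\Omega(k)$ (trivial) & Cor.~\ref{cor:poly}\\
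Euclidean ball & $O(k\log k(\log\log k)^2)$ & $\Omega(k\log k)$ & Thms.~\ref{thm:near} \& \ref{thm:lower}\\
Ball of an arbitrary norm & $O(k\log k(\log\log k)^2)$ & $\Omega(k\log k)$ & Thms.~\ref{thm:near} \& \ref{thm:lower}\\
Row-dependent ellipse & $O(k\log^2k)$ & $\Omega(k\log k)$ & Cor.~\ref{cor:ell} \& Thm.~\ref{thm:lower}\\
\hline
\end{tabular}
\caption{Worst-case rank of zero-filling over each class of planar masks, for small constant $\epsilon$.}\label{tab}
\end{table}

\subsubsection{Relation to Communication Complexity}

No protocol can give Theorem~\ref{thm:near}. The next statement is a short consequence of the discrepancy bound for halfplanes of Ahmed, Cheung, Hatami and Sareen \cite{ACHS}.

\begin{theorem}\label{thm:comm}
For infinitely many $n$ there is a Euclidean grid mask $W$ whose public coin partition number with error $1/3$ is $n^{\Omega(1)}$. In particular, $R_{1/3}(W)=\Omega(\log n)$.
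\end{theorem}

For this mask and constant $\epsilon$, the overhead $k'/k$ guaranteed by \cite{MMW} is polynomial in $n$. By Theorem~\ref{thm:near}, the true overhead is $O(\log n(\log\log n)^2)$ for all $k\le n$, and is constant for constant $k$.

\subsubsection{Lower Bounds}

The logarithm in Theorem~\ref{thm:near} cannot be removed.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. For every sufficiently large $k$ there are a Euclidean grid mask $W$ with $n=\poly(k)$ and a nonzero matrix $A$ of rank at most $k$ such that, for every $k'\le c\,k\log k$, every best rank-$k'$ approximation $L$ of $A\circ W$ has
$$\norm{W\circ(A-L)}_F^2\ge c\norm A_F^2.$$
\end{theorem}

Here $OPT=0$ and we may take $L_{opt}=A$, so \eqref{eq:main} fails for all $\epsilon<c/2$. Thus for small constant $\epsilon$ the rank needed by zero-filling is determined up to a factor $O((\log\log k)^2)$. Theorem~\ref{thm:lower} concerns this heuristic and is not a hardness result. Indeed the greedy method of \cite{BRW} needs only rank $O(k)$ on the same instance, so the theorem separates the two algorithms.

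\subsection{Our Techniques}

\subsubsection{From Schatten Norms to Low-Rank Approximations}

If zero-filling fails, then $W\circ L_{opt}$ correlates with a matrix $R$ whose mass is spread over many small singular values. Equivalently, $W\circ R$ correlates with the rank-$k$ matrix $L_{opt}$. We must therefore show that masking cannot concentrate a flat spectrum. We express this by the inequality
$$\norm{W\circ R}_{S_4}^4\le\Lambda\norm R_2^2\norm R_F^2,$$
which gives $k'=O(k\Lambda/\epsilon^3)$. Our bounds on $\Lambda$ involve the logarithm of the number of distinct columns of $W$. A packing argument under the leverage scores of $L_{opt}$ reduces this number to $\poly(k/\epsilon)$.

The form of the right-hand side matters. The mollified disc multiplier has $L^4$ norm of the order of a full logarithm \cite{CS}, so with $\norm R_{S_4}^4$ on the right one should expect to lose four logarithms.

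\subsubsection{From Sign Changes to Schatten Norms}

Let $X=W\circ R$. On a range of columns where row $i$ of $W$ is contained in row $i'$, the $(i,i')$ entry of $XX^T$ equals that of $XR^T$, and $XR^T$ is easy to bound. This is a local form of Cotlar's identity, which underlies the classical bounds on triangular truncation \cite{GK}. Combined with the dyadic decomposition of Rademacher and Menshov, it gives two logarithms.

To save one of them, we show that the Gram matrices of two adjacent column ranges are almost orthogonal. We replace each by a triangular matrix $T$ with the same symmetric part, and truncate it at height $t$ using $T(tI+T)^{-1}$. This truncation is borrowed from proofs of the weak type bound for the Hilbert transform, including the noncommutative one \cite{Ran}. We apply it in several row orders at once and obtain a differential inequality in $t$.

\subsubsection{From Besicovitch Sets to Hard Instances}

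The lower bound is a finite matrix version of Fefferman's argument \cite{Fef}, using the lines of Keich \cite{Kei}. These lines overlap heavily during one time interval and are separated during a later one. We turn each interval into a matrix whose rank is roughly the area that the lines occupy. A halfplane mask moves a constant fraction of the mass from the first matrix to the second.

\subsection{Road Map}
\begin{description}
\item[Section~\ref{sec:pre}] fixes notation and gives the basic facts on alternating matrices.
\item[Section~\ref{sec:bi}] derives Theorems~\ref{thm:near} and~\ref{thm:alt} and their applications from two Schatten-$4$ inequalities.
\item[Section~\ref{sec:s4}] proves these inequalities.
\item[Section~\ref{sec:lower}] proves Theorems~\ref{thm:comm} and~\ref{thm:lower}.
\end{description}

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Conventions}

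We write $\log$ for the base-$2$ logarithm. For a matrix $M$, $\norm M_2$ is the spectral norm, $\norm M_{S_r}$ is the $\ell_r$ norm of the singular values, and $\sym(M)=(M+M^T)/2$. The entrywise inner product is $\ip{\cdot}{\cdot}$. We use the following standard facts.
\begin{itemize}
\item $\norm M_{S_4}^4=\norm{MM^T}_F^2\le\norm M_2^2\norm M_F^2$.
\item $|\ip{M}{M'}|\le\norm M_{S_{4/3}}\norm{M'}_{S_4}$, and $\norm M_{S_{4/3}}\le\rank(M)^{1/4}\norm M_F$.
\item If $0\preceq P\preceq P'$ and $0\preceq Q\preceq Q'$, then $0\le\ip PQ\le\ip{P'}{Q'}$.
\end{itemize}

\begin{definition}[Concentration Constant]
For a real matrix $W$, let $\Lambda(W)$ be the least $\Lambda$ such that $\norm{W\circ R}_{S_4}^4\le\Lambda\norm R_2^2\norm R_F^2$ for all real $R$ of the same size.
\end{definition}

The quantity $\Lambda(W)^{1/4}$ satisfies the triangle inequality and is unchanged by permuting rows or columns.

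\subsection{Alternating Matrices}

We always list the columns of an $s$-alternating matrix in an order that witnesses the definition. The case $s=1$ is the class of ABA-free hypergraphs of Keszegh and P\'alv\"olgyi \cite{KP}, which describe points lying above or below pseudolines. The next lemma is the usual count of cells in an arrangement of curves.

\begin{lemma}\label{lem:cells}
An $s$-alternating matrix with $r$ rows has at most $r+1+(s+1)\binom r2$ distinct columns.
\end{lemma}
\begin{proof}
Keep a list of the rows. For each column in turn, sort the list by that column, repeatedly swapping a row with a one and an immediately following row with a zero. Successive swaps of the same pair occur at columns where its difference has opposite signs, so each pair is swapped at most $s+1$ times. The zero set of every column is a prefix of the list at some time. There are $r+1$ prefixes initially, and a swap changes only one.
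\end{proof}

\begin{lemma}\label{lem:geom}
A near-field mask is a signed sum of four $1$-alternating matrices.
\end{lemma}
\begin{proof}
The open ball $K$ of radius $p$ has the form $\{(u,v):u\in I,\ g(u)<v<f(u)\}$, where $I$ is an open interval, $f$ is concave, $g$ is convex and $g<f$ on $I$. Put
$$K^+=\{u\in I,\ v<f(u)\},\qquad K^-=\{u\in I,\ v>g(u)\},\qquad K^0=I\times\R.$$
Then $W_{ij}=(1-\mathbf 1_{K^+}-\mathbf 1_{K^-}+\mathbf 1_{K^0})(y_j-x_i)$. Order the columns by the first coordinate of $y_j$.

Consider the translates of $K^+$ by $(a,b)$ and $(a',b')$, where $a\le a'$. Over $(a+I)\cap(a'+I)$, the difference of their upper boundaries is $b+f(u-a)-b'-f(u-a')$, which is nonincreasing by concavity. Abscissas covered only by the first translate lie to the left of $a'+I$, and those covered only by the second lie to the right of $a+I$. So every point that is only in the first translate is strictly to the left of every point that is only in the second. This gives at most one sign change. The case of $K^-$ is symmetric, and those of $K^0$ and the constant term are immediate.
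\end{proof}

\section{Bicriteria Approximation from Schatten-4 Inequalities}\label{sec:bi}

The following is our main technical result. It is proved in Section~\ref{sec:s4}.

\begin{theorem}[Alternation $\rightarrow$ Schatten-$4$ Inequality]\label{thm:s4}
Let $W$ be $s$-alternating, and suppose that its ordered columns form $q$ runs of identical columns. Put $m=2+\lceil\log q\rceil$. Then:
\begin{enumerate}
\item $\Lambda(W)\le4(s+1)m^2$.
\item If $s=1$, then $\Lambda(W)=O(m\log^2m)$.
\end{enumerate}
\end{theorem}

Two lemmas turn it into a guarantee for zero-filling.

\begin{lemma}[Schatten-$4$ Inequality $\rightarrow$ Bicriteria Approximation]\label{lem:clip}
Let $\hat L$ have rank at most $k$, and let $W'$ be a real matrix with $\norm{(W-W')\circ\hat L}_F\le\frac\epsilon2\norm{\hat L}_F$. If $k'\ge2k\Lambda(W')/\epsilon^3$, then every best rank-$k'$ approximation $L$ of $B=A\circ W$ satisfies
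$$\norm{B-L}_F^2\le\cost(\hat L)+\epsilon\big(\norm B_F^2+\norm{\hat L}_F^2\big).$$
\end{lemma}
\begin{proof}
We may assume $k'<n$. Take an SVD $B=\sum_i\sigma_iu_iv_i^T$, let $\sigma=\sigma_{k'+1}$, and set $R=\sum_i\min(\sigma_i,\sigma)u_iv_i^T$. Then $\norm R_2=\sigma$, $\norm R_F\le\norm B_F$, and
$$\ip BR\ge\norm R_F^2=\norm{B-L}_F^2+k'\sigma^2.$$
Since $\cost(\hat L)=\norm{B-W\circ\hat L}_F^2\ge2\ip{B-W\circ\hat L}{R}-\norm R_F^2$, we get
\begin{equation}\label{eq:clip}
\norm{B-L}_F^2\le\cost(\hat L)+2\ip{W\circ\hat L}{R}-k'\sigma^2.
\end{equation}
Put $\eta=\epsilon/2$. Replacing $W$ by $W'$ changes the middle term by at most $2\eta\norm{\hat L}_F\norm B_F\le\eta(\norm B_F^2+\norm{\hat L}_F^2)$. By H\"older's inequality and $k\Lambda(W')\le4k'\eta^3$,
\begin{align*}
2\ip{W'\circ\hat L}{R}=2\ip{\hat L}{W'\circ R}
&\le2\big(k\Lambda(W')\,\sigma^2\norm B_F^2\big)^{1/4}\norm{\hat L}_F\\
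&\le4\Big(k'\sigma^2\cdot\eta\norm B_F^2\cdot\tfrac\eta2\norm{\hat L}_F^2\cdot\tfrac\eta2\norm{\hat L}_F^2\Big)^{1/4}.
\end{align*}
By the AM--GM inequality this is at most $k'\sigma^2+\eta(\norm B_F^2+\norm{\hat L}_F^2)$. Substituting in \eqref{eq:clip} proves the lemma.
\end{proof}

The second lemma removes the dependence on $n$. It applies Dudley's packing argument \cite{Dud} to the leverage score distribution.

\begin{lemma}[Few Distinct Columns Suffice]\label{lem:pack}
Let $W$ be $s$-alternating with $s\ge1$, let $\hat L$ have rank at most $k$, and let $0<\eta\le1$. There is an $s$-alternating $W'$ whose ordered columns form $q$ runs of identical columns, such that $\log q=O(\log(2ks/\eta))$ and $\norm{(W-W')\circ\hat L}_F\le\eta\norm{\hat L}_F$.
\end{lemma}
\begin{proof}
We may assume $\hat L\ne0$. Let $\Pi$ be the orthogonal projection onto its column space. The numbers $\mu_i=\Pi_{ii}/\rank(\hat L)$ form a probability distribution on the rows. By Cauchy--Schwarz, $\hat L_{ij}^2\le k\mu_i\norm{\hat L_j}_2^2$, where $\hat L_j$ is column $j$.

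Define the distance between two columns of $W$ as the $\mu$-measure of the rows where they differ. Let $\delta=\eta^2/k$, and choose a maximal set of columns at pairwise distance greater than $\delta$. Let $q$ be its size. Form $W'$ by replacing every column with a nearest chosen one. Then
$$\norm{(W-W')\circ\hat L}_F^2\le k\delta\sum_j\norm{\hat L_j}_2^2=\eta^2\norm{\hat L}_F^2.$$
Listing the copies of each chosen column together, in the order inherited from $W$, shows that $W'$ is $s$-alternating with $q$ runs.

Suppose $q\ge2$, and sample $r=\lceil2\delta^{-1}\ln q\rceil$ rows from $\mu$. The probability that some two chosen columns agree on the sample is at most $\binom q2e^{-\delta r}<1$. So some set of at most $r$ rows distinguishes all of them, and Lemma~\ref{lem:cells} gives $q=O(s\delta^{-2}\ln^2q)$. Hence $\sqrt q=O(s\delta^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:near} and~\ref{thm:alt}]
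By Lemma~\ref{lem:geom}, a near-field mask has the form in Theorem~\ref{thm:alt} with $d=4$ and $s=1$. Apply Lemma~\ref{lem:pack} to each $W^{(l)}$ with $\hat L=L_{opt}$ and $\eta=\epsilon/(2d)$. Let $W'$ be the corresponding signed sum of the resulting matrices, so that $\norm{(W-W')\circ L_{opt}}_F\le\frac\epsilon2\norm{L_{opt}}_F$. Theorem~\ref{thm:s4} and the triangle inequality give $\Lambda(W')=O_d(s\log^2(4ks/\epsilon))$ in general, and $\Lambda(W')=O(\ell\log^2\ell)$ for a near-field mask. At the stated ranks, Lemma~\ref{lem:clip} yields
$$\norm{W\circ(A-L)}_F^2\le\norm{A\circ W-L}_F^2\le OPT+\epsilon\norm{A\circ W}_F^2+\epsilon\norm{L_{opt}}_F^2.$$
Since $L_{opt}$ is optimal among its scalar multiples, $L_{opt}\circ W$ is orthogonal to $(A-L_{opt})\circ W$. Thus $\norm{L_{opt}}_F^2\le\norm{A\circ W}_F^2+\norm{L_{opt}\circ(1-W)}_F^2$, which gives \eqref{eq:main}.
\end{proof}

\subsection{Applications of the Main Theorems}

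\begin{corollary}[Adaptive and Anisotropic Near Fields]\label{cor:ell}
Let $K_1,\dots,K_n\subset\R^2$ be interiors of ellipses, and let $W_{ij}=0$ exactly when $y_j\in K_i$. Zero-filling satisfies \eqref{eq:main} with $k'=O(k\log^2(4k/\epsilon)/\epsilon^3)$.
\end{corollary}
\begin{proof}
Decompose each $K_i$ into $K_i^+$, $K_i^-$ and $K_i^0$, and order the columns, as in Lemma~\ref{lem:geom}. Two distinct ellipses meet in at most four points. The abscissas of these points and of the four vertical tangents cut the line into $O(1)$ points and intervals. Over each piece, one of $K_i^+,K_{i'}^+$ contains the other, and the same holds for the other two types. So Theorem~\ref{thm:alt} applies with $d=4$ and $s=O(1)$.
\end{proof}

\begin{corollary}[Polygonal Near Fields]\label{cor:poly}
For a near-field mask whose ball is a polygon with $O(1)$ sides, zero-filling satisfies \eqref{eq:main} with $k'=O(k/\epsilon^3)$.
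\end{corollary}
\begin{proof}
The matrix $1-W$ is an entrywise product of $O(1)$ matrices of the form $\mathbf 1[\alpha_i>\beta_j]$, one for each side. Multiplying entrywise by such a matrix is a block triangular truncation, which has norm $O(1)$ on $S_4$ \cite{GK}. Hence $\Lambda(W)=O(1)$. Apply Lemma~\ref{lem:clip} with $W'=W$ and conclude as above.
\end{proof}

\section{Schatten-4 Inequalities from Alternation}\label{sec:s4}

Throughout this section we normalize so that $\norm R_2\le1$, and write $X=W\circ R$ and $\tau=\norm R_F^2$. For a set $J$ of columns, $X_J$ and $R_J$ are the corresponding submatrices, and
$$F_J=X_JX_J^T,\qquad Y_J=X_JR_J^T.$$
Our goal is to bound $\norm{XX^T}_F^2$. We have $\norm{Y_J}_F\le\norm{R_J}_F$, and
\begin{equation}\label{eq:cotlar}
F_J(i,i')=Y_J(i,i')\quad\text{whenever }W_{ij}\le W_{i'j}\text{ for all }j\in J,
\end{equation}
because then $W_{ij}W_{i'j}=W_{ij}$ on $J$. Place the $q$ runs, in order, at the leaves of a complete binary tree with at most $m$ levels, adding empty runs if needed. We call the set of columns below a node a \emph{dyadic block}.

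\subsection{Any Number of Sign Changes}

\begin{proof}[Proof of Theorem~\ref{thm:s4}, part 1]
Fix rows $i,i'$. The runs split into at most $s+1$ intervals, on each of which one of the two rows of $W$ is entrywise at most the other. Each interval is a disjoint union of at most $2m$ dyadic blocks. By \eqref{eq:cotlar}, $(XX^T)(i,i')$ is therefore a sum of at most $2(s+1)m$ terms $Y_J(i,i')$ or $Y_J(i',i)$, with distinct blocks $J$. Applying Cauchy--Schwarz and summing over $i,i'$,
$$\norm{XX^T}_F^2\le2(s+1)m\sum_{J\text{ dyadic}}2\norm{Y_J}_F^2\le4(s+1)m^2\tau,$$
since the blocks on each level partition the columns.
\end{proof}

\subsection{One Sign Change}

We first record the properties of the truncation that we use.

\begin{lemma}[Triangular Resolvents]\label{lem:res}
Let $T$ be triangular for some ordering of its indices, with $F=\sym(T)\succeq0$. For $t>0$ put $Z=t(tI+T)^{-1}$, $G=I-Z$ and $S=\sym(G)$. Then:
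\begin{enumerate}
\item[(a)] $GG^T\preceq S$, $\ G^TG\preceq S$, and $ZFZ^T\preceq tS$.
\item[(b)] $\norm G_2\le1$ and $\norm Z_2\le1$.
\item[(c)] $G$ is triangular in the same way as $T$, $\ 0\le tG_{ii}\le F_{ii}$, and $\norm G_F^2\le\tr(F)/t$.
\item[(d)] $T=tG+GT$ and $\frac{d}{dt}(tG)=G^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inverse exists since $T_{ii}=F_{ii}\ge0$. We have $tG=ZT=TZ$, so
$$G-GG^T=GZ^T=t^{-1}ZTZ^T,\qquad G-G^TG=Z^TG=t^{-1}Z^TTZ.$$
Taking symmetric parts gives (a). For (b), we have $\norm{Gv}_2^2\le v^TGv\le\norm v_2\norm{Gv}_2$, and $Z^TZ=I-2S+G^TG\preceq I$. For (c), triangularity gives $G_{ii}=F_{ii}/(t+F_{ii})$, and (a) gives $\norm G_F^2\le\tr G$. For (d), $tG=ZT=T-GT$, and differentiating $tG=tT(tI+T)^{-1}$ gives $G-GZ=G^2$.
\end{proof}

In the next lemma, Cauchy--Schwarz alone would give the bound $h\tau$.

\begin{lemma}[Adjacent Blocks Are Almost Orthogonal]\label{lem:bilinear}
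Let $W$ be $1$-alternating, and split its columns into an initial segment $J_0$ and the remaining segment $J_1$. If $h\ge2$ and $\norm{F_{J_0}}_F^2,\norm{F_{J_1}}_F^2\le h\tau$, then
$$\ip{F_{J_0}}{F_{J_1}}=O(\tau\log^2h).$$
\end{lemma}
\begin{proof}
We abbreviate the subscript $J_a$ to $a$, for $a\in\{0,1\}$. All implied constants are absolute. Note that $\tr F_a\le\tau$ and $\norm{Y_a}_F\le\sqrt\tau$. The diagonal of $F_a$ equals that of $Y_a$, so it also has Euclidean norm at most $\sqrt\tau$.

\medskip\noindent\textbf{Step 1: Two orders on the rows.}
Let $\prec$ be the lexicographic order on the rows of $W$, reading from left to right, with identical rows ordered by index. Let $<$ be the lexicographic order that reads only the columns of $J_0$, from right to left, with ties broken by $\prec$. Relabel the rows so that $<$ is the usual order. Split the positions above the diagonal into
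$$U_0=\{(i,i'):i<i',\ i\prec i'\},\qquad U_1=\{(i,i'):i<i',\ i'\prec i\}.$$

We claim that if $(i,i')\in U_a$, then $W_{ij}\le W_{i'j}$ for all $j\in J_a$. If the two rows agree on $J_0$, then $a=0$ and this is clear. Otherwise, the last nonzero difference $W_{ij}-W_{i'j}$ in $J_0$ is negative. For $a=0$ the first nonzero difference is negative too, so a positive difference in $J_0$ would force two sign changes. For $a=1$ the first is positive, so a positive difference in $J_1$ would force two sign changes. This proves the claim.

By \eqref{eq:cotlar}, $F_a$ and $Y_a$ agree on $U_a$. Let $E_a$ equal them on $U_a$ and be zero elsewhere, so $\norm{E_a}_F\le\sqrt\tau$. Let $T_a$ be the upper triangular matrix with $\sym(T_a)=F_a$, and put
$$T_a'=T_a-2(E_a-E_a^T).$$
Then $\sym(T'_a)=F_a$ as well. Off the diagonal, $T_a'$ is supported on $U_{1-a}$ and the transpose of $U_a$. So with respect to $\prec$, the matrix $T_0'$ is lower triangular and $T_1'$ is upper triangular. From here on the argument is symmetric in the indices $0$ and $1$, and we write out only one of each pair of estimates.

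For $t\ge1$, let $Z_a,G_a,S_a$ and $Z_a',G_a'$ be given by Lemma~\ref{lem:res} for $T_a$ and $T_a'$. The resolvent identity gives
\begin{equation}\label{eq:D}
D_a:=t(G_a-G_a')=2Z_a(E_a-E_a^T)Z_a',\qquad\text{so}\qquad\norm{D_a}_F=O(\sqrt\tau).
\end{equation}
The upper triangular matrices $T_0$ and $tG_0$ both have norm $O(\sqrt\tau)$ on the union of $U_0$ and the diagonal. Indeed, on $U_0$ they equal $2E_0$ and $D_0$, as $G_0'$ vanishes there. Their diagonal entries lie between $0$ and those of $F_0$. Since $Y_1-E_1$ vanishes on $U_1$ and has norm at most $\sqrt\tau$, it follows that
\begin{equation}\label{eq:EY}
\ip{T_0}{E_1}=\ip{T_0}{Y_1}+O(\tau),\qquad\ip{tG_0}{E_1}=\ip{tG_0}{Y_1}+O(\tau).
\end{equation}

We will compare the quantities
$$\beta(t)=t^2\ip{S_0}{S_1},\qquad\gamma_0(t)=\ip{tG_0}{Y_1},\qquad\gamma_1(t)=\ip{tG_1}{Y_0}.$$
By Lemma~\ref{lem:res}(a),
\begin{equation}\label{eq:prod}
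\norm{G_1^TG_0}_F^2\le\frac{\beta}{t^2},\qquad\norm{G_0G_1^T}_F^2\le\frac{\beta}{t^2},\qquad
\norm{G_0^TZ_1X_1}_F^2=\ip{G_0G_0^T}{Z_1F_1Z_1^T}\le\frac\beta t.
\end{equation}

\medskip\noindent\textbf{Step 2: Bounding $\beta$ by $\gamma_0$ and $\gamma_1$.}
We have $2\beta=t^2\ip{G_0}{G_1}+t^2\ip{G_0}{G_1^T}$. The supports of $G_0$ and $G_1^T$ meet only on the diagonal, and so do those of $G_0'$ and $G_1'$. By Lemma~\ref{lem:res}(c), both $t^2\ip{G_0}{G_1^T}$ and $t^2\ip{G_0'}{G_1'}$ lie in $[0,\tau]$. Substituting $tG_a'=tG_a-D_a$ in the latter and using $\ip{D_0}{D_1}=O(\tau)$ gives
\begin{equation}\label{eq:beta}
2\beta=\ip{tG_0}{D_1}+\ip{tG_1}{D_0}+O(\tau).
\end{equation}
By \eqref{eq:D}, $\ip{tG_0}{D_1}=2\ip{tZ_1^TG_0(Z_1')^T}{E_1-E_1^T}$. Expand
$$tZ_1^TG_0(Z_1')^T=tG_0-tG_0G_1^T+G_0D_1^T-tG_1^TG_0(Z_1')^T.$$
By \eqref{eq:D}, \eqref{eq:prod} and Lemma~\ref{lem:res}(b), the last three terms have Frobenius norm $O(\sqrt\beta+\sqrt\tau)$. Also $\ip{G_0}{E_1^T}=0$, since $G_0$ is upper triangular. With \eqref{eq:EY} this gives
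$$\ip{tG_0}{D_1}=2\gamma_0+O(\tau+\sqrt{\tau\beta}).$$
Insert this and its symmetric counterpart in \eqref{eq:beta}, and absorb $\sqrt{\tau\beta}$ by the AM--GM inequality. We obtain
\begin{equation}\label{eq:bg}
\beta(t)=O\big(\tau+|\gamma_0(t)|+|\gamma_1(t)|\big).
\end{equation}

\medskip\noindent\textbf{Step 3: Bounding the growth of $\gamma_0$ and $\gamma_1$ by $\beta$.}
By Lemma~\ref{lem:res}(d) and $I=Z_1+G_1$,
$$\frac{d\gamma_0}{dt}=\ip{G_0^2}{Y_1}=\ip{G_0}{G_0^TZ_1X_1R_1^T}+\ip{G_1^TG_0^2}{Y_1}.$$
By \eqref{eq:prod} and Lemma~\ref{lem:res}(b,c), these two terms have absolute value at most $\sqrt{\tau/t}\cdot\sqrt{\beta/t}$ and $(\sqrt\beta/t)\cdot\sqrt\tau$. Hence
$$\Big|\frac{d\gamma_0}{dt}\Big|\le\frac{2\sqrt{\tau\beta(t)}}{t}.$$
At $t=1$ we have $|\gamma_0|\le\norm{G_0}_F\norm{Y_1}_F\le\tau$. Let $\Gamma$ be the maximum of $|\gamma_0|$ and $|\gamma_1|$ on $[1,h^3]$. Integrating and using \eqref{eq:bg} gives $\Gamma\le\tau+O\big(\sqrt{\tau(\tau+\Gamma)}\,\log h\big)$. Therefore
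\begin{equation}\label{eq:Gamma}
\Gamma=O(\tau\log^2h).
\end{equation}

\medskip\noindent\textbf{Step 4: Removing the truncation.}
Split the inner product of the symmetric matrices $F_0,F_1$ according to $U_1$, $U_0$ and the diagonal. By \eqref{eq:EY},
$$\ip{F_0}{F_1}=\ip{T_0}{E_1}+\ip{T_1}{E_0}+O(\tau)=\ip{T_0}{Y_1}+\ip{T_1}{Y_0}+O(\tau).$$
Take $t=h^3$. By Lemma~\ref{lem:res}(d), $\ip{T_0}{Y_1}=\gamma_0(t)+\ip{T_0}{G_0^TX_1R_1^T}$. Here $\norm{T_0}_F^2\le2\norm{F_0}_F^2\le2h\tau$, and
$$\norm{G_0^TX_1}_F^2=\ip{G_0G_0^T}{F_1}\le\norm{G_0}_F\norm{F_1}_F\le\sqrt{\tau/h^3}\cdot\sqrt{h\tau}=\tau/h.$$
So $\ip{T_0}{Y_1}=\gamma_0(h^3)+O(\tau)$, and \eqref{eq:Gamma} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:s4}, part 2]
By part 1, every dyadic block $J$ has $\norm{F_J}_F^2\le h\norm{R_J}_F^2$ with $h=8m^2$. If $J$ has children $J_0,J_1$, then $F_J=F_{J_0}+F_{J_1}$. Lemma~\ref{lem:bilinear}, applied to the columns in $J$, gives
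$$\norm{F_J}_F^2\le\norm{F_{J_0}}_F^2+\norm{F_{J_1}}_F^2+O(\log^2m)\norm{R_J}_F^2.$$
If $J$ is a leaf, then $X_J$ is $R_J$ with some rows set to zero, so $\norm{X_J}_2\le1$ and $\norm{F_J}_F^2\le\norm{R_J}_F^2$. Summing over the tree gives $\norm{XX^T}_F^2=O(m\log^2m)\,\tau$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both lower bounds use halfplane patterns inside a Euclidean grid mask. In this section $m\ge2$ is an integer, $N=2^m$ and $M=N^2$. Rows are indexed by $(a,u)$ and columns by $(b,v)$, with integers $0\le a,b<N$ and $0\le u,v<M$. To each entry we attach the integer
$$z=ab+u-v\in(-M,2M).$$
For an integer $\theta$ with $|\theta|\le2M$, let $H_\theta$ be the binary matrix $\mathbf 1[z\ge\theta]$.

\begin{lemma}\label{lem:embed}
Each $H_\theta$ is a submatrix of a Euclidean grid mask with $n=O(N^8)$.
\end{lemma}
\begin{proof}
Let $p=18M^2$, $U=2u-a^2-2\theta$ and $V=2v+b^2$. Send row $(a,u)$ to the point $x=(6Ma,\,p+U)$ and column $(b,v)$ to the point $y=(-6Mb,\,V)$. Both maps are injective, and their images are integer points in a square of side $O(N^4)$. We have
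$$|x-y|^2-p^2=2p\big((a+b)^2+U-V\big)+(U-V)^2=4p(z-\theta)+(U-V)^2.$$
Since $(U-V)^2\le64M^2<4p$, this is nonnegative exactly when $z\ge\theta$.
\end{proof}

\subsection{Communication Lower Bound for the Euclidean Mask}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
It is proved in \cite{ACHS} that the predicate $x_1y_1+y_2\ge x_2$, with $(x_1,x_2),(y_1,y_2)\in[r]\times[r^2]$, has discrepancy $\delta=O(r^{-1/2}\log^{3/2}r)$. That is, under some distribution on inputs, the masses of the ones and the zeros in any rectangle differ by at most $\delta$. For $r=N-1$, this predicate is a submatrix of $H_0^T$. By Lemma~\ref{lem:embed}, a Euclidean grid mask with $n=O(N^8)$ has such a distribution too.

Suppose a random partition into at most $P$ labeled rectangles is correct on each entry with probability at least $2/3$. Its expected advantage under this distribution is at least $1/3$ and at most $P\delta$. So $P\ge1/(3\delta)=n^{\Omega(1)}$.
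\end{proof}

\subsection{Superlinear Rank Lower Bound for Zero-Filling}

We use the following family of lines \cite{Kei}. Write $b/N=\sum_{i=1}^mb_i2^{-i}$ in binary, put $c_b=\sum_ib_i2^{-i}\,i/m$, and for an integer time $t$ define
$$\omega_b(t)=\frac{tb}{M}-c_b=\sum_{i=1}^mb_i2^{-i}\Big(\frac tN-\frac im\Big).$$
Let $\tilde\omega_b(t)$ be $\omega_b(t)$ rounded down to a multiple of $1/(500N)$.

\begin{lemma}[Besicovitch Lines]\label{lem:lines}\hfill
\begin{enumerate}
\item $\sum_{t=0}^{N-1}|\{\tilde\omega_b(t):0\le b<N\}|=O(N^2/m)$.
\item For $2N\le t<3N$, the numbers $\omega_b(t)$ lie in $[0,3)$ and are pairwise at least $1/N$ apart.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\le t<N$, let $j=\lfloor mt/N\rfloor$. If $i>j$, then $-(i-j)/m\le t/N-i/m\le0$. Once $b_1,\dots,b_j$ are fixed, $\omega_b(t)$ is therefore confined to an interval of length at most $\sum_{i>j}2^{-i}(i-j)/m\le2^{1-j}/m$. So there are $O(N/m+2^j)$ rounded values at time $t$. Each $j\in\{0,\dots,m-1\}$ occurs for $O(N/m)$ times $t$, and summing gives the first claim.

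For $2N\le t<3N$, the weights $w_i=t/N-i/m$ are decreasing and lie in $[1,3)$. If $b$ and $b'$ first differ in digit $i$, then
$$|\omega_b(t)-\omega_{b'}(t)|\ge w_i\Big(2^{-i}-\sum_{i<j\le m}2^{-j}\Big)\ge\frac1N.\qedhere$$
\end{proof}

Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. We need the large sieve inequality \cite{MV}: if real numbers $\omega_b$ are pairwise at least $\delta$ apart modulo $1$, then the matrix $(e(a\omega_b))_{a,b}$ with $0\le a<N$ has squared spectral norm at most $N+1/\delta$.

\begin{lemma}[A Mask That Flattens a Spectrum]\label{lem:flat}
There are an integer $\theta$ with $|\theta|\le 2M$ and real matrices $A,R$ such that
$$\rank(A)=O(N^2/m),\quad\norm A_F^2,\norm R_F^2\le N^3,\quad\norm R_2^2\le12N,\quad|\ip{H_\theta\circ A}{R}|\ge2^{-10}N^3.$$
\end{lemma}
\begin{proof}
We first work over $\mathbb C$, with the Hermitian inner product. For $0\le t<3N$, the $M\times M$ matrices $P_t(u,v)=e(t(u-v)/M)/M$ are mutually orthogonal rank-one projections. Let $g_t(a,b)=e(a\omega_b(t))$ and $\tilde g_t(a,b)=e(a\tilde\omega_b(t))$, and define
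$$\Phi=\sum_{t=0}^{N-1}g_t\otimes P_t,\qquad\tilde\Phi=\sum_{t=0}^{N-1}\tilde g_t\otimes P_t,\qquad\Psi=\sum_{t=2N}^{3N-1}g_t\otimes P_t.$$
Each has squared Frobenius norm $N^3$, and $\norm{\Phi-\tilde\Phi}_F\le\frac{2\pi}{500}N^{3/2}\le\frac1{64}N^{3/2}$.

The rank of $\tilde g_t$ is at most its number of distinct columns. So Lemma~\ref{lem:lines} gives $\rank(\tilde\Phi)=O(N^2/m)$. For $2N\le t<3N$, split $[0,3)$ into six intervals of length $1/2$. The numbers $\omega_b(t)$ in any one of them are at least $1/N$ apart modulo $1$. The large sieve gives $\norm{g_t}_2^2\le6\cdot2N$, and hence $\norm\Psi_2^2\le12N$.

The entries of $\Phi$ and $\Psi$ are, respectively,
$$\frac{e(-ac_b)}{M}\,D(z)\quad\text{and}\quad\frac{e(-ac_b)}{M}\,D(z)\,e(2z/N),\qquad\text{where }D(z)=\sum_{t=0}^{N-1}e(tz/M).$$
Let $\chi$ be the binary matrix that is $1$ where $z$ is within $N/12$ of a multiple of $M$. Each residue of $z$ modulo $M$ occurs in exactly $N^2M=M^2$ entries. For $|z|\le N/12$ we have $|D(z)|\ge N\cos(\pi/6)$ and $\cos(4\pi z/N)\ge1/2$. Therefore
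$$\re\ip{\chi\circ\Phi}{\Psi}=\sum_{|z|\le N/12}|D(z)|^2\cos(4\pi z/N)\ge\frac N{12}\cdot\frac{3N^2}4\cdot\frac12=\frac{N^3}{32},$$
and so $\re\ip{\chi\circ\tilde\Phi}{\Psi}\ge N^3/64$.

On the range $-M<z<2M$, $\chi$ is the indicator of at most four intervals. It is thus a signed sum of at most eight matrices $H_\theta$, and one of these has $|\re\ip{H_\theta\circ\tilde\Phi}{\Psi}|\ge2^{-9}N^3$. This real part is the sum of the inner product of the real parts and that of the imaginary parts. Let $(A,R)$ be the real parts or the imaginary parts of $(\tilde\Phi,\Psi)$, whichever contribute more in absolute value. This at most doubles the rank and does not increase either norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write the rank bound in Lemma~\ref{lem:flat} as $C_0N^2/m$, and choose the largest $m$ for which it is at most $k$. Then $N^2=\Theta(k\log k)$. Embed $H_\theta$ in a Euclidean grid mask $W$ by Lemma~\ref{lem:embed}, and pad $A$ and $R$ with zeros. Let $B=A\circ W$, and let $L$ be a best rank-$k'$ approximation of $B$, where $k'\le2^{-26}N^2$. Since $\norm L_F\le\norm B_F\le N^{3/2}$,
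$$|\ip LR|\le\sqrt{k'}\,\norm L_F\norm R_2\le\sqrt{12k'}\,N^2\le2^{-11}N^3.$$
So $|\ip{B-L}{R}|\ge2^{-11}N^3$, which gives $\norm{B-L}_F^2\ge2^{-22}N^3$.

It remains to show that a constant part of this error lies on the ones of $W$. The residual $B-L$ is orthogonal to $L$, and $B$ is supported on the ones of $W$. Hence
$$\norm{B-L}_F^2=\ip{B-L}{B}=\ip{W\circ(A-L)}{B}\le\norm{W\circ(A-L)}_F\cdot N^{3/2}.$$
Thus $\norm{W\circ(A-L)}_F^2\ge2^{-44}N^3\ge2^{-44}\norm A_F^2$.
\end{proof}

The matrix $H_\theta$ is $1$-alternating when its $q=N^3$ columns are ordered by $b$. Comparing the proof above with Lemma~\ref{lem:clip} shows that $\Lambda(H_\theta)=\Omega(\log q)$. So part 2 of Theorem~\ref{thm:s4} is also sharp up to a factor $O((\log\log q)^2)$.

\section{Open Questions}

A factor $(\log\log k)^2$ separates Theorems~\ref{thm:near} and~\ref{thm:lower}, and we expect the lower bound to be the truth. For row-dependent ellipses the gap is a factor $\log k$, because Lemma~\ref{lem:bilinear} needs each pair of rows to cross only once. We also do not know the correct dependence on $\epsilon$.

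The main question concerns Euclidean near fields in $\R^d$ for fixed $d\ge3$. Does rank $k^{1+o(1)}$ suffice for constant $\epsilon$? Our upper bound uses a left-to-right order that is special to the plane. The construction in Section~\ref{sec:lower} suggests that a positive answer would have to include a Kakeya-type estimate for unions of tubes in $\R^d$.

\end{document}
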